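# The Widest Cone of Uniqueness in the Domain of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution on attributed graphs has a unique Fréchet mean if it is supported in a narrow circular cone. We ask how large a set with this property can be when its shape is free. Let $N$ be the dimension of the space of attribute matrices of order $n$. We show that the largest possible size is the fraction $(1+4/\pi)^{-N/2+o(N)}$ of the full solid angle. The same holds for sets of graphs that embed isometrically into a Hilbert space. Behind this rate is a sharp threshold at the opening angle $\arctan(\sqrt{\pi}/2)\approx 41.5^\circ$. Below it, a circular cone around a typical graph guarantees unique means once a vanishing share of it is removed. Above it, all but an exponentially small share must be removed. If nothing is removed, the best angle is only $(1+o(1))/\sqrt n$.

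## 1 Introduction

Limit theorems for the mean of graphs, and the methods built on them, work best where the mean is unique. Jain and Obermayer [8] proved uniqueness for all distributions in a circular cone whose opening angle is a third of the injectivity angle of its axis. Inside this cone, graphs can be treated as vectors. Related criteria appear in [7,9], and for manifolds in [1]. All of them confine the data to a region governed by an injectivity radius.

Regions of general shape on which the graph metric is Euclidean are called congruent sections in [4] and aligned sets in [12]. Mixon, Needham and Willey [12] show that the average of aligned data is a Fréchet mean and that maximal aligned sets are convex cones. They leave the description of these cones open. We know of no result on how large they can be for graphs.

This paper asks how much of the graph domain a single region of uniqueness can cover. We (1) show that uniqueness forces alignment, (2) bound the size of every aligned set, (3) construct cones that attain the bound to exponential order, and (4) determine asymptotically the largest injectivity angle and the widest complete circular cone of uniqueness. Complete circular cones cover at most a fraction $n^{-N/2+o(N)}$ of the domain, so no improvement of the constant in the earlier criteria comes close to the optimum.

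The upper bound rests on a matrix-weighted form of Fathi's symmetrized Talagrand inequality [6], which is dual to the functional Blaschke–Santaló inequality. We prove it with the time reversal coupling of Courtade, Fathi and Mikulincer [3]. The weights allow us to average over many permutations at once, and the constant $4/\pi$ comes from the spectrum of a long cycle. Averaging over transpositions, and counting permutations by the number of vertices they move, go back to Erdős and Rényi [5].

Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. The appendix contains all proofs.

## 2 Representation of Attributed Graphs

We use the orbifold model of [8]. A graph of order $n$ with attributes in $\mathbb R^d$ is represented by an $(n\times n)$-matrix with entries in $\mathbb R^d$. The *representation space* $\mathcal X$ is either the Euclidean space of all such matrices, or the subspace of symmetric matrices with zero diagonal. Its dimension $N$ is $dn^2$ or $d\binom n2$, respectively. All results hold in both cases. Throughout, $n$ is sufficiently large, limits refer to $n\to\infty$, and the constants in $O(\cdot)$ are absolute.

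The group $\Gamma$ of all vertex permutations acts on $\mathcal X$ by permuting $N$ orthonormal coordinates. A *graph* is an orbit $X=[x]$, and $[A]$ denotes the set of orbits that meet $A\subseteq\mathcal X$. The set $\mathcal X_{\mathcal Q}$ of graphs carries the metric
$$\delta([x],[y])=\min_{\gamma\in\Gamma}\|x-\gamma y\|.$$
A graph $[x]$ is *asymmetric* if $\gamma x\ne x$ for all $\gamma\neq1$. The representations of the remaining graphs form finitely many subspaces of codimension at least two.

The *Dirichlet domain* and the *injectivity angle* of $Z=[z]\neq[0]$ are given by
$$\mathcal D(z)=\{x:\langle z,x\rangle\ge\langle z,\gamma x\rangle\ \text{for all }\gamma\},\qquad 
\sin\alpha_Z=\min_{\gamma\ne1}\frac{\|z-\gamma z\|}{2\|z\|}.$$
For $0<\beta\le\pi/2$ let $C(z,\beta)=\{x\neq0:\angle(z,x)<\beta\}$. The *circular cone* with axis $Z$ and *opening angle* $\beta$ is $\mathcal C(Z,\beta)=[C(z,\beta)]$.

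Let $\mu$ be the standard Gaussian measure on $\mathcal X$. The *size* of a Borel set $\mathcal C$ of graphs is
$$\omega(\mathcal C)=\mu\{x:[x]\in\mathcal C\}.$$
For a cone, this is its share of the full solid angle. We have $\mu(A)\le\omega([A])\le n!\,\mu(A)$ and $(n!)^{1/N}=1+O(\log n/n)$. Under $\mu$, the angle $\theta$ to a fixed axis has density proportional to $\sin^{N-2}\theta$. Hence
$$\omega(\mathcal C(Z,\beta))^{1/N}=\sin\beta+O(\log n/n)\qquad\text{for }1/2\le\beta\le\pi/2. \tag{1}$$

## 3 Cones of Uniqueness

This section characterizes the sets on which means are unique and determines how large they can be.

### 3.1 Uniqueness Sets of Graphs

Let $X$ be a random graph with finite second moment. A *Fréchet mean* of its distribution is a minimizer over $\mathcal X_{\mathcal Q}$ of
$$F(Y)=E\,\delta(X,Y)^2 .$$
We call a Borel set $\mathcal C$ a *uniqueness set* if every such distribution concentrated on $\mathcal C$ has exactly one Fréchet mean. In these terms, Theorem 2 of [8] says that $\mathcal C(Z,\alpha_Z/3)$ is a uniqueness set.

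We call a Borel set $\mathcal C$ *Euclidean* if $(\mathcal C,\delta)$ embeds isometrically into a Hilbert space. These are the sets that some feature map represents without distortion.

### 3.2 Characterization of Uniqueness Sets

Following [12], a set $A\subseteq\mathcal X$ is *aligned* if
$$\langle x,y\rangle\ge\langle x,\gamma y\rangle\qquad\text{for all }x,y\in A\text{ and }\gamma\in\Gamma .$$
Equivalently, $\delta([x],[y])=\|x-y\|$ on $A$. We call $A$ *strictly aligned* if the inequality is strict whenever $\gamma\neq1$.

**Theorem 1 (Characterization).** *Let $\mathcal C$ be a Borel set of asymmetric graphs.*

*(P1) $\mathcal C$ is a uniqueness set if and only if $\mathcal C=[A]$ for a strictly aligned Borel set $A$. It suffices to test distributions on at most three graphs.*

*(P2) If $\mathcal C$ is Euclidean, then $\mathcal C=[A]$ up to a set of size zero, for an aligned Borel set $A$.*

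The sufficiency in (P1) is the strict form of [12, Theorem 3.9]. The necessity turns our question into an extremal problem for aligned sets. Restricting to asymmetric graphs does not affect sizes.

### 3.3 An Upper Bound

Define the *critical angle* $\beta_*$ by
$$\tan^2\beta_*=\frac\pi4,\qquad\text{that is,}\qquad \sin^2\beta_*=\frac1{1+4/\pi}.$$
By bilinearity, the closed convex cone generated by an aligned set is aligned [12]. So it is enough to bound convex cones.

**Theorem 2 (Size of Aligned Sets).** *Let $A$ be an aligned closed convex cone with $\mu(A)=\sigma^N$, where $\sigma>0$. Let $m$ be the mean of $\mu$ conditioned on $A$. Then*
$$\frac4\pi\,\sigma^2-O(1/n)\ \le\ \frac{\|m\|^2}{N}\ \le\ 1-\sigma^2. \tag{2}$$
*Consequently, every uniqueness set and every Euclidean set $\mathcal C$ satisfies*
$$\omega(\mathcal C)^{1/N}\le\sin\beta_*+O(\log n/n).$$

The right inequality in (2) says that a large cone has a short mean. The left inequality says that a large cone needs a long mean to stay aligned.

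### 3.4 The Critical Opening Angle

Let $D_\gamma$ be the number of coordinates moved by $\gamma$. Put $\varepsilon=c_0\sqrt{\log n/n}$, where $c_0$ is a sufficiently large absolute constant. We call $Z=[z]$ *balanced* if $\|z\|^2=N$ and
$$\left|\tfrac12\|z-\gamma z\|^2-D_\gamma\right|\le\varepsilon D_\gamma\qquad\text{for all }\gamma\in\Gamma .$$

**Theorem 3 (Wide Cones of Uniqueness).** *If $z$ is uniform on the sphere of radius $\sqrt N$, then $[z]$ is balanced with probability $1-O(n^{-2})$. If $Z$ is balanced and*
$$\tan^2\beta\le\frac\pi4(1-5\varepsilon),$$
*then $\mathcal C(Z,\beta)$ contains a cone $\mathcal C$ that is a Euclidean uniqueness set and satisfies*
$$\omega(\mathcal C)\ge\bigl(1-O(n^{-2})\bigr)\,\omega(\mathcal C(Z,\beta)).$$

Theorems 2 and 3, together with (1), give the main result.

**Theorem 4 (Widest Cone).** *Let $\omega_*$ be the supremum of the sizes of all uniqueness sets, or of all Euclidean sets. In both cases*
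$$\omega_*^{1/N}=\sqrt{\frac{\pi}{\pi+4}}+O\!\left(\sqrt{\frac{\log n}{n}}\right).$$
*For fixed $\beta>\beta_*$ there is $c>0$ such that no set of either kind covers more than the share $e^{-cN}$ of any cone $\mathcal C(Z,\beta)$.*

By (P1), every Borel set too large to be a uniqueness set contains two or three graphs that, suitably weighted, have more than one mean.

The threshold can also be read as a critical signal-to-noise ratio of $4/\pi$.

**Corollary 1 (Noisy Copies of a Graph).** *Fix $\tau>0$. Let $X=[z+\tau\xi]$, where $\|z\|^2=N$ and $\xi$ has law $\mu$.*

*(P1) If $\tau^2<\pi/4$ and $[z]$ is balanced, some Euclidean uniqueness set contains $X$ with probability $1-o(1)$.*

*(P2) If $\tau^2>\pi/4$, then for every $z$, every uniqueness set and every Euclidean set contains $X$ with probability at most $e^{-cN}$, where $c=c(\tau)>0$.*

Part (P2) concerns guarantees that hold for all distributions on a set. It makes no claim about the mean of $X$ itself.

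### 3.5 Complete Circular Cones

Finally, we return to the special case considered in [8], where nothing is removed from the cone.

**Theorem 5 (Circular Cones).** *Let $Z\ne[0]$. Let $\beta_Z$ be the supremum of all $\beta$ for which $\mathcal C(Z,\beta)$ is a uniqueness set, with $\beta_Z=0$ if there is none.*

*(P1) We have $\sin^2\alpha_Z\le 2/(n-1)$ and $\sin^2\beta_Z\le 1/(n-1)$.*

*(P2) If $Z$ is balanced, then $\sin^2\alpha_Z=(2+o(1))/n$ and $\sin^2\beta_Z=(1+o(1))/n$.*

For a typical axis, the factor $1/3$ of [8] can therefore be raised to $1/\sqrt2+o(1)$ and no further. The resulting angle still tends to zero. Theorem 3 shows that a vanishing share of exceptional directions is responsible for this.

## 4 Conclusion

We determined, to exponential order, the largest part of the graph domain on which all means are unique, and the largest part that a vector representation can reproduce exactly. Both are governed by the angle $\arctan(\sqrt\pi/2)$, for every attribute dimension. The injectivity angle is at most of order $n^{-1/2}$, so it greatly understates the range of Euclidean statistics on graphs. The exact order of the error term in Theorem 4 remains open, as does the analogous counting problem for simple graphs.

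## Appendix: Proofs

### A.1 Preliminaries

We use four known results.

**(T1) Concentration on spheres** [10]. Let $w$ be uniform on the sphere of radius $\sqrt N$ in a space of dimension $N$ or $N-1$. If $f$ is $L$-Lipschitz, then
$$P(|f(w)-Ef(w)|>t)\le2e^{-ct^2/L^2}$$
with an absolute constant $c>0$. In particular, $\operatorname{Var}f(w)=O(L^2)$.

**(T2) Brascamp–Lieb inequality** [2]. The measure $\mu$ conditioned on a convex set of positive measure has covariance $\Sigma\preceq I$.

**(T3) Föllmer's drift** (see [11]). Let $\nu=f\mu$ be a centered probability measure with all exponential moments and finite relative entropy $H=\int\log f\,d\nu$. Let $B$ be a standard Brownian motion on $[0,1]$. Then there is a process $b$, adapted to $B$, with
$$B_1+\int_0^1b_t\,dt\sim\nu,\qquad Eb_t=0,\qquad\int_0^1E\|b_t\|^2dt=2H .$$
Explicitly, $b_t=\nabla\log P_{1-t}f(Y_t)$, where $P_t$ is the heat semigroup, $Y_0=0$, and $dY_t=dB_t+b_t\,dt$. The coefficient is locally Lipschitz for $t<1$, so the solution is strong.

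**(T4) Representations of $\Gamma$** [13]. For $d=1$, the symmetric and the skew-symmetric matrices decompose into irreducible subspaces as
$$2S^{(n)}\oplus2S^{(n-1,1)}\oplus S^{(n-2,2)}\qquad\text{and}\qquad S^{(n-1,1)}\oplus S^{(n-2,1,1)}.$$
Here $S^{(n)}$ is trivial, and $S^{(n-1,1)}$ is the space of vectors in $\mathbb R^n$ with sum zero. The average of all transpositions acts on $S^{(n)}$, $S^{(n-1,1)}$, $S^{(n-2,2)}$, $S^{(n-2,1,1)}$ as the scalars
$$1,\qquad 1-\frac2{n-1},\qquad 1-\frac4n,\qquad 1-\frac4{n-1}.$$

For $\gamma\in\Gamma$ put
$$T_\gamma=I-\gamma,\qquad R_\gamma=(T_\gamma^{\mathsf T}T_\gamma)^{1/2}.$$
Both operators have norm at most $2$. Since $T_\gamma$ is normal, we can write $T_\gamma=-R_\gamma U_\gamma$ with an orthogonal $U_\gamma$ that commutes with $R_\gamma$. Thus
$$|\langle u,T_\gamma v\rangle|\le\langle u,R_\gamma u\rangle^{1/2}\langle v,R_\gamma v\rangle^{1/2}. \tag{3}$$
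Also, $\operatorname{tr}T_\gamma=D_\gamma$ and $\|T_\gamma z\|^2=\|T_\gamma^{\mathsf T}z\|^2=2\langle z,T_\gamma z\rangle$.

Suppose that $\gamma$ moves $s$ vertices and has $q\le s/2$ cycles of length two. In the two models, $D_\gamma/d$ equals $n^2-(n-s)^2$ and $\binom n2-\binom{n-s}2-q$, respectively. In both cases
$$D_\gamma=\frac{Ns}{n}\Bigl(2-\frac sn+O(1/n)\Bigr)\ge\frac{sn}5. \tag{4}$$

Let $\Pi$ be the orthogonal projection onto the $\Gamma$-invariant matrices. Its rank is at most $2d$.

**Lemma 1.** *Every $\gamma$ satisfies $\operatorname{tr}R_\gamma\le\frac4\pi D_\gamma$. The averages $\bar T$ and $\bar R$ of $T_\gamma$ and $R_\gamma$ over all $n$-cycles satisfy, in operator norm,*
$$\bar T=I-\Pi+O(1/n),\qquad\bar R=\frac4\pi(I-\Pi)+O(1/n).$$

*Proof.* A cycle of $\ell\ge2$ coordinates contributes $\ell$ to $D_\gamma$. Its contribution to $\operatorname{tr}R_\gamma$ is
$$\sum_{j=0}^{\ell-1}|1-e^{2\pi ij/\ell}|=2\cot\frac{\pi}{2\ell}.$$
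This is at most $4\ell/\pi$, and differs from it by $O(1/\ell)$. Fixed coordinates contribute nothing. This proves the first claim.

For the second claim it suffices to treat the full matrix space with $d=1$. The other spaces are direct sums of its invariant subspaces. There is one real polynomial $p$ with $R_\gamma=p(\gamma)$ for all $n$-cycles. Hence $\bar T$ and $\bar R$ preserve every invariant subspace. They are symmetric and commute with $\Gamma$. On each irreducible subspace they are therefore scalars, equal to the normalized traces of $T_\gamma$ and $R_\gamma$ for the cycle $\gamma:i\mapsto i+1$.

On $S^{(n)}$ both traces vanish. On $S^{(n-1,1)}$ they are $n$ and $2\cot(\pi/2n)$, and the dimension is $n-1$.

For each $1\le j<n/2$ and each sign, $\gamma$ cyclically permutes the $n$ orthogonal matrices $e_{i,i+j}\pm e_{i+j,i}$. These span subspaces of codimension $O(n)$ in the symmetric and in the skew-symmetric matrices. By (T4), $S^{(n-2,2)}$ and $S^{(n-2,1,1)}$ also have codimension $O(n)$ there. So each of these two has dimension $n^2/2+O(n)$, and the traces on it are $n^2/2+O(n)$ and $\frac4\pi\cdot n^2/2+O(n)$. Dividing by the dimensions completes the proof. ∎

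### A.2 Proof of Theorem 1

A *lift* of a random graph $X$ is a measurable choice $x=x(X)\in X$. We have
$$F([y])=\min_{\text{lifts}}E\|x-y\|^2=\min_{\text{lifts}}\left(E\|x\|^2-\|Ex\|^2+\|Ex-y\|^2\right).$$
The first term does not depend on the lift. So the Fréchet means are exactly the graphs $[Ex]$ for the lifts that maximize $\|Ex\|$; compare [7,8].

*(P1), sufficiency.* A strictly aligned set $A$ contains exactly one representation of each graph in $[A]$. Let $x$ be the lift with values in $A$. Any other lift has the form $\gamma x$, with $\gamma$ depending on $X$. For an independent copy $(\gamma',x')$ of $(\gamma,x)$,
$$\|E\gamma x\|^2=E\langle x,\gamma^{-1}\gamma'x'\rangle\le E\langle x,x'\rangle=\|Ex\|^2 .$$
Equality forces $\gamma=\gamma'$ almost surely, so that $\gamma$ is constant. Hence $[Ex]$ is the only mean.

*(P1), necessity.* Take two or three distinct graphs $X_0,X_1,\dots$ in $\mathcal C$ with positive probabilities $p_i$. Let the representations $x_i\in X_i$ maximize the norm of $m=\sum p_ix_i$. For any other $x_i'\in X_i$ we have $\|m+p_i(x_i'-x_i)\|\le\|m\|$, which implies $\langle m,x_i'\rangle<\langle m,x_i\rangle$. Thus $m$ determines the maximizing tuple.

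As the mean is unique, the maximizing tuples form a single $\Gamma$-orbit. As $X_0$ is asymmetric, exactly one of them has a prescribed first entry $x_0$.

For two graphs, maximizing $\|m\|$ means maximizing $\langle x_0,x_1\rangle$. So for any representations $x,y$ of graphs in $\mathcal C$,
$$\gamma\mapsto\langle x,\gamma y\rangle\ \text{ has a unique maximizer.} \tag{5}$$
If $[x]=[y]$, this follows directly from asymmetry.

Fix a representation $x_0$ of a graph in $\mathcal C$ and put $A=\{x\in\mathcal D(x_0):[x]\in\mathcal C\}$. By (5), this Borel set contains exactly one representation of each graph in $\mathcal C$.

For three graphs, the maximizing triple with first entry $x_0$ is the strict maximizer among finitely many continuous functions of $p$. It is therefore locally constant in $p$, and hence constant on the open simplex. Letting one $p_i$ tend to zero shows that each pair in the triple has maximal inner product. In particular, $x_1$ and $x_2$ are the representations in $A$, and they are aligned with each other. So $A$ is aligned, and strictly so by (5).

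*(P2).* We may assume $\omega(\mathcal C)>0$. Let $\phi$ be an isometric embedding, and let $x_0$ be an asymmetric Lebesgue density point of $\{x:[x]\in\mathcal C\}$. Put
$$A=\{x\in\operatorname{int}\mathcal D(x_0):[x]\in\mathcal C\}.$$
Then $[A]=\mathcal C$ up to a set of size zero.

A small ball around $x_0$ is aligned. Its intersection with $A$ has positive measure and so spans $\mathcal X$ affinely. On this intersection, $x\mapsto\phi([x])$ preserves Euclidean distances. It therefore agrees there with an affine isometric map $L$ defined on all of $\mathcal X$.

Let $y\in A$. All $x\in A$ close enough to $x_0$ satisfy $\delta([x],[y])=\|x-y\|$, and hence
$$\|\phi([y])-Lx\|^2-\|Ly-Lx\|^2=0 .$$
The left side is affine in $x$ and vanishes on a set of positive measure, so it vanishes everywhere. Taking $x=y$ gives $\phi([y])=Ly$. Thus $\delta([y],[y'])=\|y-y'\|$ on $A$. ∎

### A.3 Proof of Theorem 2

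For $R=U=I$, the next lemma is a case of the inequality in [3,6]. What we need is that a single matrix $K$ serves all pairs $(R,U)$.

**Lemma 2.** *Let $\nu$ be as in (T3), with covariance $S$. There is a matrix $K\succeq0$ with $\operatorname{tr}K=2H$ and the following property. For every $R\succeq0$ and every orthogonal $U$ commuting with $R$, there are random vectors $u,v$, each of law $\nu$, with*
$$E\langle u,RUv\rangle\ge\operatorname{tr}\bigl(R(S-K)\bigr).$$

*Proof.* Take $B$ and $b$ from (T3), and put $K=\int_0^1E[b_tb_t^{\mathsf T}]\,dt$. The process
$$B'_t=U^{\mathsf T}(B_1-B_{1-t})$$
is a standard Brownian motion. Construct $b'$ from $B'$ in the same way as $b$ from $B$, and set
$$u=B_1+\int_0^1b_t\,dt,\qquad v=B_1'+\int_0^1b'_t\,dt .$$
Both vectors have law $\nu$. Since $UB_1'=B_1$,
$$u-Uv=\int_0^1(b_t-Ub'_{1-t})\,dt .$$
The vector $b_t$ depends only on the increments of $B$ in $[0,t]$, and $b'_{1-t}$ only on those in $[t,1]$. So they are independent, and both are centered. Jensen's inequality and $U^{\mathsf T}RU=R$ give
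$$E\|R^{1/2}(u-Uv)\|^2\le\int_0^1\left(E\|R^{1/2}b_t\|^2+E\|R^{1/2}b'_{1-t}\|^2\right)dt=2\operatorname{tr}(RK).$$
The left side equals $2\operatorname{tr}(RS)-2E\langle u,RUv\rangle$. ∎

Now let $x$ have law $\mu$ conditioned on $A$, with mean $m$ and covariance $\Sigma$. Conditioning on a cone does not change the law of the norm. Hence
$$\|m\|^2+\operatorname{tr}\Sigma=E\|x\|^2=N. \tag{6}$$

Let $\nu$ be the law of $u=(x-m)/\sigma$. It is centered and has Gaussian tails. Because $\mu(A)=\sigma^N$, its density with respect to $\mu$ equals $\exp\bigl((\|u\|^2-\|m+\sigma u\|^2)/2\bigr)$ on its support. Therefore $2H=\sigma^{-2}\operatorname{tr}\Sigma-N$, and the matrix $K$ of Lemma 2 satisfies
$$\operatorname{tr}(\Sigma-\sigma^2K)=\sigma^2N. \tag{7}$$
Since $K\succeq0$, equations (6) and (7) give the right inequality in (2).

Fix $\gamma$ and apply Lemma 2 to $R_\gamma$ and $U_\gamma$. Both $m+\sigma u$ and $m+\sigma v$ lie in the aligned set $A$ almost surely. So
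$$0\le E\langle m+\sigma u,\,T_\gamma(m+\sigma v)\rangle=\langle m,T_\gamma m\rangle-\sigma^2E\langle u,R_\gamma U_\gamma v\rangle ,$$
and consequently
$$\langle m,T_\gamma m\rangle\ge\operatorname{tr}\bigl(R_\gamma(\Sigma-\sigma^2K)\bigr).$$

The matrix $K$ does not depend on $\gamma$, so we can average this inequality over all $n$-cycles. By (6) and (7), each of $\|m\|^2$, $\operatorname{tr}\Sigma$ and $\sigma^2\operatorname{tr}K$ is at most $N$. Lemma 1 yields
$$\|m\|^2+O(N/n)\ \ge\ \frac4\pi\operatorname{tr}\bigl((I-\Pi)(\Sigma-\sigma^2K)\bigr)\ \ge\ \frac4\pi\bigl(\sigma^2N-\operatorname{tr}(\Pi\Sigma)\bigr).$$
By (T2), $\operatorname{tr}(\Pi\Sigma)\le2d=O(N/n^2)$. This proves the left inequality in (2).

Together, the two inequalities give $\sigma^2\le\sin^2\beta_*+O(1/n)$. By Theorem 1, a uniqueness set or Euclidean set $\mathcal C$ of positive size lies, up to size zero, in $[A]$ for some aligned closed convex cone $A$. Hence $\omega(\mathcal C)\le n!\,\sigma^N$, and the last claim follows. ∎

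### A.4 Proof of Theorem 3

At most $n^s$ permutations move exactly $s$ vertices. Given an absolute constant $c>0$, estimate (4) allows us to choose $c_0$ so that
$$\sum_{\gamma\ne1}e^{-c\varepsilon^2D_\gamma}\le\sum_{s\ge2}n^{s-cc_0^2s/5}=O(n^{-2}). \tag{8}$$
Also, $\varepsilon^2D_\gamma\to\infty$ uniformly in $\gamma\neq1$.

The function $z\mapsto\|T_\gamma z\|/\sqrt2$ is $\sqrt2$-Lipschitz. On the sphere its mean square is $D_\gamma$, so its mean is $\sqrt{D_\gamma}+O(1)$. By (T1), the balance condition for $\gamma$ fails with probability at most $2e^{-c\varepsilon^2D_\gamma}$. The first claim follows from (8).

Now fix a balanced $Z=[z]$. Let $G$ be the set of all $w\perp z$ with $\|w\|^2=N$ such that, for all $\gamma\neq1$,
$$|\langle w,T_\gamma z\rangle|\le\varepsilon D_\gamma,\qquad|\langle z,T_\gamma w\rangle|\le\varepsilon D_\gamma,\qquad\langle w,R_\gamma w\rangle\le\Bigl(\frac4\pi+\varepsilon\Bigr)D_\gamma .$$

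Let $w$ be uniform on the sphere of radius $\sqrt N$ in $z^\perp$. The two linear forms are centered and $2\sqrt{D_\gamma}$-Lipschitz. The function $\|R_\gamma^{1/2}w\|$ is $\sqrt2$-Lipschitz, and by Lemma 1 its mean square is at most $\frac N{N-1}\cdot\frac4\pi D_\gamma$. So (T1) and (8) give $P(w\in G)=1-O(n^{-2})$.

Define the cone
$$A=\{\lambda(z+tw):\lambda>0,\ 0\le t<\tan\beta,\ w\in G\}\subseteq C(z,\beta).$$
Under $\mu$, the direction of the component orthogonal to $z$ is uniform and independent of the angle to $z$. Hence $\mu(A)=P(w\in G)\,\mu(C(z,\beta))$.

Let $w,w'\in G$, let $0\le t,t'<\tan\beta$, and let $\gamma\ne1$. Using (3) and $\tan\beta<1$, we obtain
$$\langle z+tw,\,T_\gamma(z+t'w')\rangle\ \ge\ \Bigl(1-3\varepsilon-\bigl(\tfrac4\pi+\varepsilon\bigr)\tan^2\beta\Bigr)D_\gamma\ \ge\ \varepsilon D_\gamma>0 .$$
Thus $A$ is strictly aligned, and $\mathcal C=[A]$ is a Euclidean uniqueness set by Theorem 1. The sets $\gamma A$ are pairwise disjoint, so $\omega(\mathcal C)=n!\,\mu(A)$. Since $\omega(\mathcal C(Z,\beta))\le n!\,\mu(C(z,\beta))$, the size estimate follows. ∎

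### A.5 Proofs of Theorem 4 and Corollary 1

The upper bound on $\omega_*$ is Theorem 2. For the lower bound, apply Theorem 3 with $\tan^2\beta=\frac\pi4(1-5\varepsilon)$ and use (1). For fixed $\beta>\beta_*$, Theorem 2 and (1) bound the share by $(\sin\beta_*/\sin\beta+o(1))^N$. This proves Theorem 4.

For the corollary, put $\theta=\arctan\tau$. The angle between $z+\tau\xi$ and $z$ tends to $\theta$ in probability, and the orthogonal component has a uniform direction. If $\theta<\beta_*$, fix $\beta\in(\theta,\beta_*)$. The cone $A$ of Section A.4 then contains $z+\tau\xi$ with probability $1-o(1)$.

Now let $\theta>\beta_*$. Rescaling preserves both kinds of sets, so we may replace $z+\tau\xi$ by $x=z\cos\theta+\xi\sin\theta$. The density of $x$ with respect to $\mu$ is $(\sin\theta)^{-N}e^{W}$, where
$$2W=\|x\|^2-\|\xi\|^2=(N-\|\xi\|^2)\cos^2\theta+\langle z,\xi\rangle\sin2\theta .$$
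For fixed $\eta>0$, the Gaussian and chi-square tail bounds show that $P(W>\eta N)$ is exponentially small in $N$. Moreover,
$$P([x]\in\mathcal C)\le P(W>\eta N)+e^{\eta N}(\sin\theta)^{-N}\omega(\mathcal C).$$
Choose $\eta<\log(\sin\theta/\sin\beta_*)$ and apply Theorem 2. ∎

### A.6 Proof of Theorem 5

*(P1).* By (T4), some transposition $\gamma$ satisfies $\langle z,\gamma z\rangle\ge(1-\frac4{n-1})\|z\|^2$. The operator $Q=(I-\gamma)/2$ is an orthogonal projection of rank at least two, and
$$\sin^2\alpha_Z\le\frac{\|Qz\|^2}{\|z\|^2}\le\frac2{n-1}.$$

Suppose that $\mathcal C(Z,\beta)$ is a uniqueness set, and let $C'$ be the set of asymmetric points of $C(z,\beta)$. It is an open convex set with finitely many subspaces of codimension at least two removed. So it is connected and dense in $C(z,\beta)$. The maximizer in (5) is locally constant on $C'\times C'$, and it is the identity on the diagonal. Hence $C'$ is aligned, and so is its closure.

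This closure contains the ball of radius $\rho=\|z\|\sin\beta$ around $z$. For $x,y$ in the ball we have $2\langle Qx,Qy\rangle=\langle x,y-\gamma y\rangle\ge0$. Thus the ball of radius $\rho$ around $Qz$ in the range of $Q$ contains no two vectors at an obtuse angle. In dimension at least two, this forces $\rho\le\|Qz\|/\sqrt2$. Therefore $\sin^2\beta\le1/(n-1)$.

*(P2).* Let $\gamma$ move $s\ge2$ vertices. Balance and (4) give, uniformly in $\gamma$,
$$\|z-\gamma z\|^2\ge(4-o(1))\min\{s,4\}\,\frac Nn. \tag{9}$$
Together with (P1), this proves the claim on $\alpha_Z$.

Fix $0<\eta<1$ and let $\rho^2=(1-\eta)N/n$. We show that the open ball of radius $\rho$ around $z$ is strictly aligned. Let $x,y$ lie in it.

If $s\ge4$, then $\|z-\gamma z\|>4\rho$ by (9). Hence $\|x-\gamma y\|>2\rho>\|x-y\|$.

If $s\in\{2,3\}$, then $\gamma$ has order $s$. It turns every vector orthogonal to its fixed space by the angle $2\pi/s$. Let a prime denote the projection onto these vectors. By (9),
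$$\|z'\|^2\sin^2\frac{\pi}{2s}=\frac{\|z-\gamma z\|^2}{16\cos^2(\pi/2s)}=\frac{\|z-\gamma z\|^2}{4s}>\rho^2 .$$
So $x'$ and $y'$ make angles less than $\pi/2s$ with $z'$. It follows that $\angle(x',y')<\pi/s<\angle(x',\gamma y')$, and therefore $\langle x,y\rangle>\langle x,\gamma y\rangle$.

The ball generates the cone $C(z,\beta)$ with $\sin^2\beta=(1-\eta)/n$, which is then strictly aligned as well. Theorem 1 gives $\sin^2\beta_Z\ge(1-\eta)/n$ for large $n$. As $\eta$ was arbitrary, (P1) completes the proof. ∎

## References

1. Afsari, B.: Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. Proc. Amer. Math. Soc. 139(2), 655–673 (2011)
2. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22(4), 366–389 (1976)
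3. Courtade, T.A., Fathi, M., Mikulincer, D.: Stochastic proof of the sharp symmetrized Talagrand inequality. Comptes Rendus Mathématique 362 (2024)
4. Devilliers, L., Allassonnière, S., Trouvé, A., Pennec, X.: Inconsistency of template estimation by minimizing of the variance/pre-variance in the quotient space. Entropy 19(6), 288 (2017)
5. Erdős, P., Rényi, A.: Asymmetric graphs. Acta Math. Acad. Sci. Hungar. 14, 295–315 (1963)
6. Fathi, M.: A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. Electron. Commun. Probab. 23 (2018)
7. Jain, B.J.: Properties of the sample mean in graph spaces and the majorize-minimize-mean algorithm. arXiv:1511.00871 (2015)
8. Jain, B.J., Obermayer, K.: Large sample statistics in the domain of graphs. In: Structural, Syntactic, and Statistical Pattern Recognition. LNCS, Springer (2010)
9. Kolaczyk, E.D., Lin, L., Rosenberg, S., Walters, J., Xu, J.: Averages of unlabeled networks: geometric characterization and asymptotic behavior. Ann. Statist. 48(1), 514–538 (2020)
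10. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society (2001)
11. Lehec, J.: Representation formula for the entropy and functional inequalities. Ann. Inst. Henri Poincaré Probab. Stat. 49(3), 885–899 (2013)
12. Mixon, D.G., Needham, T., Willey, N.: Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191 (2026)
13. Diaconis, P.: Group Representations in Probability and Statistics. Institute of Mathematical Statistics (1988)
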